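# The Iteration Complexity of Pure Semismooth Newton Methods for Augmented Lagrangian Saddle Point Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method ALPDSN of Deng, Deng, Hu and Wen solves convex composite problems by regularized semismooth Newton steps alone, applied to the saddle point system of an augmented Lagrangian (AL). We ask what this restriction costs in the worst case. If the regularization shifts are chosen deterministically, the number of steps needed to reach residual $\varepsilon$ is of exact order $\varepsilon^{-3}$. The lower bound allows line searches and holds for smooth, strongly convex problems in two variables. Randomization breaks this barrier. With reciprocal shifts drawn from a truncated exponential law, the last iterate has root mean square residual $\varepsilon$ after $O(\varepsilon^{-2}\log(1/\varepsilon))$ steps, the iterates converge almost surely, and local quadratic convergence is retained. We also show that the averagedness property used in earlier analyses is false, and replace it by an inequality along trajectories. This yields a convergence rate for ALPDSN and identifies $1/3$ as the critical value of its safeguard exponent.

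## 1. Introduction

This paper studies the worst-case behavior of primal-dual Newton methods for

$$\min_x\ f(x)+h(Ax), \tag{1.1}$$

where $f$ is smooth and convex, $h$ is proper, closed and convex, and $A$ is a linear map between Euclidean spaces. Let $e_h(u)=\min_y\{h(y)+\frac12\|y-u\|^2\}$ and $P=\nabla e_h=I-\operatorname{prox}_h$. For $w=(x,z)$, the AL function and its residual mapping are

$$\Phi(w)=f(x)+e_h(Ax+z)-\tfrac12\|z\|^2,\qquad F(w)=\begin{pmatrix}\nabla_x\Phi\\-\nabla_z\Phi\end{pmatrix}=\begin{pmatrix}\nabla f(x)+A^*P(Ax+z)\\ z-P(Ax+z)\end{pmatrix}.$$

The zeros of $F$ are the primal-dual solutions of (1.1).

This is the system of Deng, Deng, Hu and Wen [5] in compact form. Their multi-block problem becomes (1.1) after eliminating the last block and collecting the nonsmooth terms in $h$. Conversely, (1.1) is their two-block case. Their penalty $\sigma$ is normalized to $1$ by replacing $(f,A,h^*,z)$ with $(\sigma f,\sigma A,\sigma h^*,-z)$. This rescales the residual and the shifts below by $\sigma$, and affects only constants.

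### 1.1. Pure semismooth Newton methods

Given a generalized Jacobian $J(w)$ of $F$ and a *shift* $\tau>0$, put

$$\mathcal N(w,\tau)=w-(J(w)+\tau I)^{-1}F(w).$$

We call a method *pure* if every move has the form $w\mapsto\mathcal N(w,\tau)$.

The main example is ALPDSN [5]. Its parameters are $\kappa>0$, $\gamma>1$, $\nu\in(0,1)$, an integer $\zeta\ge1$ and an exponent $\beta>0$. It sets $w^{k+1}=\mathcal N(w^k,\tau_k)$, where $\tau_k$ is the first of the values $\tau=\kappa\gamma^i\|F(w^k)\|$, $i=0,1,\dots$, that satisfies

$$\|F(\mathcal N(w^k,\tau))\|\le\nu\max_{\max(1,k-\zeta+1)\le j\le k}\|F(w^j)\|\qquad\text{or}\qquad \tau\ge k^\beta. \tag{1.2}$$

The absence of first-order correction steps is a distinguishing feature of ALPDSN. It leads to our question: *how fast can a pure method be when the shifts are chosen in the best possible way?*

### 1.2. Literature review

#### 1.2.1. First-order algorithms

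Convergence of the descent-ascent flow of $\Phi$ is proved in [8]. Ergodic rates for related discrete schemes are given in [20]. For monotone Lipschitz equations, the residual after $N$ steps is of order $N^{-1/2}$ for the proximal point method (see [9]) and of order $N^{-1}$ with anchoring [17]. We do not improve on anchoring. Our subject is what Newton steps can achieve unaided.

Zhang and Cutkosky [18] observed that an exponentially distributed step length turns a derivative at the new point into an unbiased estimate of an increment. Chayti and Fakhouri [3] applied this to Hessian-vector products in momentum methods. We borrow this device and apply it along the curve of regularized Newton steps. A different separation between deterministic and randomized algorithms is known in high-dimensional nonsmooth nonconvex minimization [11].

#### 1.2.2. Second-order algorithms

Newton methods for monotone equations are usually globalized by a projection or extragradient correction [15, 16, 19]. The fast global rates in [10] use such a correction and require a Lipschitz Jacobian. For minimization, where the objective serves as a merit function, global rates for a regularized semismooth Newton method are proved in [1].

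For the AL system, [5] states that $F(w^k)\to0$ when $\beta\in(1/2,1]$, and the solver SSNCVX [7] builds on that result. The closest work to ours is [6], which treats semidefinite programming with $\beta\in(1/3,1]$. It states a complexity of $\widetilde O(\varepsilon^{-3/2})$, the order that a residual decay of $N^{-1/3}$ gives for the squared residual. The analyses in [5, 6] invoke an averagedness property of $F$, which fails in general (Section 2.1). We know of no earlier lower bound or randomized rate for pure methods on this system.

### 1.3. Contributions

Let $R$ be the distance from $w^0$ to the zeros of $F$.

(1) **The exact deterministic complexity.** Every deterministic pure method has worst-case residual at least $RN^{-1/3}/25$ after $N$ steps (Theorem 3.3). A constant shift attains this order (Theorem 3.1). Deleting the Jacobian from the step improves the rate to $RN^{-1/2}$, so the exact Jacobian is harmful in the worst case.

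(2) **A faster method with random shifts.** A randomized pure method attains $\mathbb E\|F(w^N)\|^2=O(\log N/N)$ without knowing $N$ in advance (Theorem 4.3). For the squared residual, this gives complexity $\widetilde O(\varepsilon^{-1})$ in place of $\varepsilon^{-3/2}$. The method converges quadratically under the local regularity conditions of [5] (Theorem 4.4).

(3) **A corrected analysis of ALPDSN.** Lemma 2.4 replaces averagedness. It shows that the global convergence statement of [5] is true, extends it to $\beta\in(1/3,1]$ and supplies a rate (Theorem 3.2). For $\beta<1/3$, the worst-case residual at step $N$ tends to infinity (Corollary 3.4).

### 1.4. Organization

Section 2 proves two estimates for the mapping $F$. Section 3 treats deterministic shifts and Section 4 treats random shifts. Section 5 concludes.

### 1.5. Notations

We write $F^k=F(w^k)$ and $J^k=J(w^k)$. Subscripts $x$ and $z$ denote the two blocks of a vector. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the number $\ell$ in Assumption 2.1. They never depend on the dimensions.

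## 2. Analysis of the nonlinear system

The following assumption is in force throughout.

**Assumption 2.1.** For some $\ell\ge1$, the function $f$ is $C^2$ with $0\preceq\nabla^2f\preceq\ell I$, and $\|A\|\le\ell$. The mapping $P$ is semismooth, and $W^*=F^{-1}(0)$ is nonempty.

Fix a Borel selection $D(u)$ of the Clarke Jacobian of $P$. Each $D(u)$ is symmetric with $0\preceq D(u)\preceq I$. Define

$$J(w)=\begin{pmatrix}\nabla^2f(x)+A^*DA&A^*D\\-DA&I-D\end{pmatrix},\qquad D=D(Ax+z).$$

With $L=\ell^2+\ell+1$, the mappings $F$ and $\nabla\Phi$ are $L$-Lipschitz, and $\|J(w)\|\le L$. Semismoothness gives, for each $w$,

$$F(w+d)-F(w)-J(w+d)d=o(\|d\|)\qquad(d\to0). \tag{2.1}$$

### 2.1. Failure of averagedness

Lemma 2.5(iv) of [5] deduces from monotonicity and Lipschitz continuity that $I-tF$ is averaged for small $t>0$. For a counterexample, take $f=0$ and $A=1$ on $\mathbb R$, and let $h$ be the indicator function of $\{0\}$. Then $F(x,z)=(x+z,-x)$. The mapping $I-tF$ fixes the origin and sends $(0,1)$ to $(-t,1)$. It is therefore not nonexpansive for any $t>0$.

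The following weaker property does hold.

**Lemma 2.2.** *Given $w$ and $d$, let $(\Delta,g)$ be either of the pairs*

$$\big(F(w+d)-F(w),\ \nabla f(x+d_x)-\nabla f(x)\big),\qquad \big(J(w)d,\ \nabla^2f(x)d_x\big).$$

*Then*

$$\|g\|^2+\|\Delta_z\|^2\le\ell\langle\Delta,d\rangle,\qquad \|\Delta\|^2\le C\big(\langle\Delta,d\rangle+\|A^*d_z\|^2\big).$$

*Moreover, $\|\Delta_z\|^2\le\langle\Delta,d\rangle$.*

*Proof.* Put $\pi=d_z-\Delta_z$, so that $\Delta_x=g+A^*\pi$. Firm nonexpansiveness of $P$, or of $D$, gives $\langle\pi,Ad_x+d_z\rangle\ge\|\pi\|^2$. Also $\langle g,d_x\rangle\ge\|g\|^2/\ell$. Hence

$$\langle\Delta,d\rangle=\langle g,d_x\rangle+\langle\pi,Ad_x\rangle+\langle d_z-\pi,d_z\rangle\ge\|g\|^2/\ell+\|d_z-\pi\|^2.$$

This proves the first and last claims. The second follows from $\Delta_x=g+A^*d_z-A^*\Delta_z$. ∎

In particular, $\|(I+\eta J(w))^{-1}\|\le1$ for $\eta>0$. The Newton step $d=\mathcal N(w,1/\eta)-w$ therefore satisfies

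$$d=-\eta(F(w)+r),\qquad r=J(w)d,\qquad \|r\|\le\eta\|J(w)F(w)\|\le L\eta\|F(w)\|. \tag{2.2}$$

### 2.2. Two estimates along trajectories

The first estimate controls the distance to a solution.

**Lemma 2.3.** *Let $w^{i+1}=w^i-\eta_iF^i+e^i$ with $0\le\eta_i\le1/(2L+2)$. Then, for every $w^*\in W^*$ and every $k$,*

$$\|w^k-w^*\|^2+\frac12\sum_{i<k}\eta_i\|F^i\|^2\le(L+1)^2\Big(\|w^0-w^*\|+\sum_{i<k}\|e^i\|\Big)^2.$$

*Proof.* Let $V(w)=\frac{L+2}2\|w-w^*\|^2+\Phi(w)-\Phi(w^*)$. Since $\nabla\Phi(w^*)=0$,

$$\|w-w^*\|^2\le V(w)\le(L+1)\|w-w^*\|^2.$$

The gradient of $V$ is $(2L+2)$-Lipschitz and vanishes at $w^*$, so $\sqrt V$ is $(L+1)$-Lipschitz. By Lemma 2.2,

$$\langle\nabla V,F\rangle\ge(L+2)\|F_z\|^2+\|F_x\|^2-\|F_z\|^2\ge\|F\|^2.$$

The descent lemma now gives $V(w^i-\eta_iF^i)\le V(w^i)-\frac12\eta_i\|F^i\|^2$. By the triangle inequality in $\mathbb R^2$, the quantity $(V(w^k)+\frac12\sum_{i<k}\eta_i\|F^i\|^2)^{1/2}$ increases by at most $(L+1)\|e^k\|$ in step $k$. Summation proves the claim. ∎

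The second estimate controls the residual. To a step $d$ from $w$ with parameter $\eta$ we attach its *dissipation*

$$\Gamma=\frac{\langle F(w+d)-F(w),d\rangle+\|A^*d_z\|^2}{\eta}\ge0. \tag{2.3}$$

**Lemma 2.4.** *For every $\theta>0$ there are constants $\bar\eta\in(0,1/(2L+2)]$ and $c,C>0$, depending only on $\ell$ and $\theta$, with the following property. Let $w^{i+1}=w^i-\eta_i(F^i+r^i)$, with $0<\eta_i\le\bar\eta$ and arbitrary vectors $r^i$. Then the dissipations $\Gamma_i$ satisfy*

$$\|F^k\|^2+c\sum_{i<k}\Gamma_i\le(1+\theta)\|F^0\|^2+C\sum_{i<k}\eta_i\|r^i\|^2.$$

Monotonicity does not control the term $A^*d_z$. We recover it from a running average of subgradients, in the spirit of the dynamic multipliers used in [12].

*Proof.* We may assume $\theta\le1/(3\ell)$. Put $p^i=P(Ax^i+z^i)$ and $y^i=Ax^i+F_z^i$, so that $p^i\in\partial h(y^i)$. Define

$$q^0=p^0,\qquad q^{i+1}=\frac{q^i+\eta_ip^{i+1}}{1+\eta_i}.$$

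At each index, set

$$v=p-q,\qquad m=z-q=F_z+v,\qquad s=\nabla f(x)+A^*q=F_x-A^*v.$$

Let $B(y,q)=h(y)+h^*(q)-\langle y,q\rangle\ge0$, and put

$$U=B(y,q)+\tfrac12\big(\|s\|^2+\|F_z\|^2+\|m\|^2\big).$$

Then $U$ is finite and nonnegative, and $U_0\le\|F^0\|^2$.

Consider one step $d=-\eta(F+r)$, and mark the new quantities by $+$. Let $(\Delta,g)$ be the first pair in Lemma 2.2, and put $\omega=\langle\Delta,d\rangle$. The definitions give

$$q^+-q=\eta v^+,\qquad s^+-s=g+\eta A^*v^+,\qquad m^+-m=\eta(\Delta_z-r_z-m^+). \tag{2.4}$$

By convexity of $h^*$ and the inclusion $p^+\in\partial h(y^+)$,

$$(1+\eta)B(y^+,q^+)\le B(y^+,q)\le B(y,q)+\langle p^+-q,y^+-y\rangle.$$

Since $p^+-q=(1+\eta)v^+$ and $y^+-y=Ad_x+\Delta_z$, it follows that

$$B(y^+,q^+)-B(y,q)\le\langle A^*v^+,d_x\rangle+\langle m^+-F_z^+,\Delta_z\rangle.$$

For the three squares in $U$ we use $\frac12(\|u^+\|^2-\|u\|^2)\le\langle u^+-u,u^+\rangle$. Note that

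$$s^+=-d_x/\eta+\Delta_x-r_x-A^*v^+,\qquad\langle g,d_x\rangle\ge0.$$

When the four estimates are added, the terms $\langle A^*v^+,d_x\rangle$ and $\langle F_z^+,\Delta_z\rangle$ cancel. With $\xi=(A^*v^+,m^+)$, we obtain

$$\begin{aligned}U^+-U&\le\langle g,\Delta_x-r_x\rangle+\langle(-g,\Delta_z),\xi\rangle+\eta\langle\xi,\Delta-r\rangle-\eta\|\xi\|^2\\&\le-\frac\eta2\|\xi\|^2+\frac{3\ell\omega}{2\eta}+3\eta\big(\|\Delta\|^2+\|r\|^2\big).\end{aligned}$$

The second line uses Young's inequality and $\|(g,\Delta_z)\|^2\le\ell\omega$. We also have

$$\|F^+\|^2-\|F\|^2=-2\omega/\eta-2\langle r,\Delta\rangle+\|\Delta\|^2.$$

Put $\mathcal E=\|F\|^2+\theta U$ and $Q=\omega/\eta+\eta\|\xi\|^2$. For $\eta\le1$, the last two displays give

$$\mathcal E^+-\mathcal E\le-\tfrac\theta2Q+2\|\Delta\|^2+2\|r\|\|\Delta\|+\eta\|r\|^2. \tag{2.5}$$

By (2.4), $d_z=\eta(v^++\Delta_z-r_z-m^+)$. Together with Lemma 2.2, this yields a constant $C_0=C_0(\ell)$ such that

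$$\Gamma+\|\Delta\|^2/\eta\le C_0(Q+\eta\|r\|^2). \tag{2.6}$$

Choose $\lambda=\theta/(8C_0)$ and $\bar\eta=\min\{\lambda/2,1/(2L+2)\}$. For $\eta\le\bar\eta$,

$$2\|\Delta\|^2+2\|r\|\|\Delta\|\le2\lambda\|\Delta\|^2/\eta+\eta\|r\|^2/\lambda.$$

Thus (2.5) and (2.6) imply

$$\mathcal E^+-\mathcal E\le-\tfrac\theta4Q+C\eta\|r\|^2\le-c\Gamma+C\eta\|r\|^2.$$

Sum over the steps and use $\mathcal E_0\le(1+\theta)\|F^0\|^2$. ∎

Both lemmas may be started at any index of a sequence.

## 3. Complexity with deterministic shifts

### 3.1. Upper bounds

**Theorem 3.1.** *There is a constant $K=K(\ell)$ such that $N$ Newton steps with the constant shift $KN^{1/3}$ give $\|F^N\|\le CRN^{-1/3}$.*

*Proof.* Let $\eta=K^{-1}N^{-1/3}$ and $\Sigma^2=\eta\sum_{i<N}\|F^i\|^2$. By (2.2) and the Cauchy–Schwarz inequality, the errors in Lemma 2.3 have total norm at most

$$L(N\eta^3)^{1/2}\Sigma=LK^{-3/2}\Sigma.$$

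For large $K$, that lemma therefore gives $\Sigma\le CR$. Lemma 2.4 with $\theta=1$ gives $\|F^N\|^2\le2\|F^j\|^2+C\eta^2\Sigma^2$ for each $j<N$. Averaging over $j$ yields

$$\|F^N\|^2\le CR^2\big((N\eta)^{-1}+\eta^2\big)\le CR^2N^{-2/3}.\qquad∎$$

For the iteration $w^{k+1}=w^k-\bar\eta F^k$ the errors vanish, and the same proof gives $\|F^N\|\le CRN^{-1/2}$.

**Theorem 3.2.** *Let $\beta\in(1/3,1]$ and $T_k=\sum_{i=1}^ki^{-\beta}$. The iterates of ALPDSN satisfy*

$$\|F^k\|\le C\,T_k^{-1/2}\log(1+T_k)\qquad(k\ge1),$$

*where $C$ depends only on $\ell$, $R$ and the parameters of the method.*

*Proof.* Constants in this proof may depend on the stated quantities. Call a step *successful* if it satisfies the first condition in (1.2), and *safeguarded* otherwise. Every step has length at most $1/\kappa$, and the choice of $\tau_k$ implies

$$\tau_k\le\max\{\kappa\|F^k\|,\gamma k^\beta\}. \tag{3.1}$$

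Apply Lemma 2.4 with $1+\theta=\nu^{-1/2}$. Choose $k_0\ge\zeta$ such that $k_0^{-\beta}\le\bar\eta$ and $\varrho=\sum_{i\ge k_0}i^{-3\beta}$ is sufficiently small. If $j\ge k_0$ and steps $j,\dots,k-1$ are safeguarded, then (2.2) gives

$$\max_{j\le i\le k}\|F^i\|^2\le\nu^{-1/2}\|F^j\|^2+C\varrho\max_{j\le i\le k}\|F^i\|^2.$$

Hence $\|F^k\|\le\nu^{-1/2}\|F^j\|$ along such a run.

Let $n(j,k)$ count the successful steps with index in $[j,k)$, and put $M_j=\max_{j-\zeta<i\le j}\|F^i\|$. We claim that

$$\|F^k\|\le\nu^{n(j,k)/(2\zeta)-1/2}M_j\qquad(j\ge k_0,\ k>j-\zeta). \tag{3.2}$$

If $n(j,k)=0$, this follows from the definition of $M_j$ or from the preceding estimate. Otherwise let $t<k$ be the last successful index. Then

$$\|F^k\|\le\nu^{-1/2}\|F^{t+1}\|\le\nu^{1/2}\max_{t-\zeta<i\le t}\|F^i\|.$$

Each index $i$ in this maximum has $n(j,i)\ge n(j,k)-\zeta$, so (3.2) follows by induction on $k$. In particular the residuals are bounded, and (3.1) gives $\tau_i\le Ci^\beta$ for $i\ge k_0$.

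Fix $k>k_0$ and put $n=n(k_0,k)$. Let $\Sigma^2$ be the sum of $\|F^i\|^2/\tau_i$ over the safeguarded indices in $[k_0,k)$. Apply Lemma 2.3 from index $k_0$, taking $\eta_i=0$ and $\|e^i\|\le1/\kappa$ for successful steps. The other errors have total norm at most $L\sqrt\varrho\,\Sigma$. As $\varrho$ is small, $\Sigma\le C(1+n)$.

Divide $[k_0,k)$ into blocks of $\zeta$ consecutive indices, discarding the remainder. By (3.2), each block contains an index $i$ with $\|F^i\|^2\ge\nu\|F^k\|^2$. At most $n$ blocks contain a successful step. Therefore

$$c\big(T_k-C(1+n)\big)\|F^k\|^2\le\Sigma^2\le C(1+n)^2.$$

If $n\le\zeta\log T_k/\log(1/\nu)$, this proves the theorem for large $k$. If $n$ is larger, (3.2) gives $\|F^k\|\le CT_k^{-1/2}$. The remaining values of $k$ are covered by enlarging $C$. ∎

### 3.2. A matching lower bound

For the lower bound we allow a wider class of methods. A *deterministic pure method* knows $A$, $w^0$ and $N$. It may call an oracle that returns $(F(w),J(w))$ at any points it chooses, the current iterate included. From the answers it selects $\tau_k>0$ and a damping factor $\alpha_k\in[0,1]$, and sets

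$$w^{k+1}=w^k+\alpha_k\big(\mathcal N(w^k,\tau_k)-w^k\big).$$

**Theorem 3.3.** *Fix a deterministic pure method, integers $N,M\ge1$ and $R>0$. There is an instance of (1.1) on $\mathbb R^2$, with $\ell=1$, with $f$ and $h$ strongly convex and $C^\infty$, and with $\operatorname{dist}(w^0,W^*)=R$, such that*

$$\|F(w^k)\|\ge\frac{R}{25N^{1/3}}$$

*for every iterate $w^k$, $k\le N$, formed within the first $M$ oracle calls.*

The bound does not depend on $M$, so no finite line search budget helps. The proof uses a resisting oracle [13] followed by interpolation, as in [2].

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For $0<s\le1/20$, put

$$\chi=s/2+\mathrm i\sqrt{1-s^2/4}.$$

Then $|\chi|=1$, $\chi+\bar\chi=s$, $1-s\chi=-\chi^2$ and $|\chi-\mathrm i|\le s$.

*Step 1: an invariant plane.* Let $f$ be any $C^\infty$ function with

$$\tfrac{s^2}2I\preceq\nabla^2f\preceq\tfrac78I,\qquad\nabla f(0)=0. \tag{3.3}$$

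Set $A=sI$, $\psi(u)=f(\bar\chi u)$ and $h=\psi^*-\frac12|\cdot|^2$. The function $h$ is $C^\infty$ and strongly convex, and $\operatorname{prox}_h=\nabla\psi$. Thus

$$P(u)=u-\chi\nabla f(\bar\chi u),\qquad W^*=\{0\}.$$

Let $\iota x=(x,-\bar\chi x)$. At this point $Ax+z=\chi x$, and substitution gives

$$F(\iota x)=\iota\big(s\chi x-\chi^2\nabla f(x)\big),\qquad J(\iota x)\,\iota v=\iota\big(s\chi v-\chi^2\nabla^2f(x)v\big). \tag{3.4}$$

We start from $w^0=\iota(R/\sqrt2)$. By (3.4), all iterates stay in the plane $\iota\mathbb C$.

*Step 2: a model oracle.* Let

$$H_1=\begin{pmatrix}1/2&1/4\\1/4&1/2\end{pmatrix}.$$

For $x\ne0$, let $H(x)$ be the symmetric operator with matrix $H_1$ in the basis $(x/|x|,\mathrm ix/|x|)$. Put $H(0)=s^2I$.

An oracle call at an arbitrary point $(x,z)$ involves $\nabla f$ and $\nabla^2f$ only at $x$ and at $\bar\chi(sx+z)$. The model oracle answers as if

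$$\nabla f(y)=s^2y,\qquad\nabla^2f(y)=H(y) \tag{3.5}$$

held at these two points $y$. The identities (3.4) are algebraic, so they also hold for the model. Define

$$\phi=s\chi-s^2\chi^2=-s\chi^3,\qquad K=H_1+s\chi(I-H_1),\qquad d(\tau)=-(K+\tau I)^{-1}\phi.$$

By rotational symmetry, the model satisfies

$$\|F(\iota x)\|=s\|\iota x\|,\qquad\mathcal N(\iota x,\tau)=\iota\big((1+d(\tau))x\big). \tag{3.6}$$

*Step 3: no shift makes much progress.* Put $t=1/(1+\tau)$. We have $\|K-H_1\|\le s$ and $|\phi-\mathrm is|\le2s^2$. The eigenvalues of $H_1$ are $1/4$ and $3/4$, so

$$\|(H_1+\tau I)^{-1}\|\le4t,\qquad\|(K+\tau I)^{-1}\|\le5t.$$

The vector $d_0=-(H_1+\tau I)^{-1}(\mathrm is)$ satisfies

$$\operatorname{Re}d_0=\frac{s/4}{(\tau+1/4)(\tau+3/4)}\ge\frac{st^2}4.$$

From $(K+\tau I)(d-d_0)=\mathrm is-\phi-(K-H_1)d_0$, we get $|d-d_0|\le5t(2s^2+4s^2t)\le30s^2t$. Minimizing over $t$ shows that, for every $\tau>0$,

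$$\operatorname{Re}d(\tau)\ge\tfrac14st^2-30s^2t\ge-900s^3. \tag{3.7}$$

Hence $\|w^{k+1}\|\ge(1-900s^3)\|w^k\|$, whatever $\tau_k$ and $\alpha_k$ are. Take $s=N^{-1/3}/20$. Then $\|w^k\|\ge0.88R$ for $k\le N$, and (3.6) gives the asserted bound for the model.

*Step 4: realizing the model.* Run the method against the model until it forms $w^N$ or requests call $M+1$. Let $y_1,\dots,y_n$ be the distinct nonzero points at which (3.5) was used, together with the $x$-components of the iterates. Choose $\varrho>0$ such that the closed discs of radius $\varrho$ about these points are disjoint and avoid $0$.

Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and equal to $0$ on $[0,\infty)$. For $0<\epsilon\le1$, put

$$c_j(x)=\vartheta\big(\epsilon\log(|x-y_j|/\varrho)\big),\qquad c_j(y_j)=1,$$

$$f(x)=\frac{s^2}2|x|^2+\frac12\sum_jc_j(x)\big\langle(H(y_j)-s^2I)(x-y_j),\,x-y_j\big\rangle.$$

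Since $c_j=1$ near $y_j$, the function $f$ is $C^\infty$ and satisfies (3.5) at every $y_j$ and at $0$. Moreover,

$$\|\nabla c_j(x)\|\le C\epsilon/|x-y_j|,\qquad\|\nabla^2c_j(x)\|\le C\epsilon/|x-y_j|^2.$$

On the $j$-th disc we therefore have

$$\nabla^2f=(1-c_j)s^2I+c_jH(y_j)+O(\epsilon),$$

and $\nabla^2f=s^2I$ elsewhere. Thus (3.3) holds for small $\epsilon$. On this instance the method receives the same answers as from the model, so it produces the same iterates and residuals. ∎

**Remark.** The example does not depend on a badly scaled $A$. One may use the isometry $x\mapsto(sx,\sqrt{1-s^2}\,x)$ and let $h$ ignore its second argument. The additional multiplier starts at zero and stays there, so the iterates are unchanged.

**Corollary 3.4.** *Fix the parameters of ALPDSN with $0<\beta<1/3$. The supremum of $\|F(w^N)\|$ over instances with $\ell=R=1$ tends to infinity as $N\to\infty$.*

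*Proof.* Use the model oracle with $s=1/(240(1+\gamma N^\beta))$, and let $k<N$. If $\kappa\|F^k\|\le\gamma N^\beta$, then (3.1) gives $t\ge240s$. By (3.7), $\|F^{k+1}\|\ge(1+s^3)\|F^k\|$ in this case. Otherwise (3.7) still gives $\|F^{k+1}\|\ge\frac12\|F^k\|$. By induction,

$$\|F^N\|\ge\min\big\{\gamma N^\beta/(2\kappa),\ s(1+s^3)^N\big\}.$$

The right side tends to infinity because $Ns^3$ is of order $N^{1-3\beta}$. Every line search is finite, so Step 4 realizes the run. ∎

## 4. A semismooth Newton method with random shifts

In the hard instances, the Jacobian at an iterate is unrelated to the change of $F$ along the step leading there. A random shift restores this relation on average.

**Algorithm 1.** Choose $w^0$, $\kappa>0$, $\nu\in(0,1)$ and $\delta\ge0$. Take $\bar\eta$ from Lemma 2.4 with $1+\theta=1/\nu$, and choose $0<\mu\le\bar\eta/2$. Set $n=1$. For $k=0,1,\dots$:

1. Put $\mu_k=\mu/\log(k+3)$. Independently of the past, draw $\eta_k$ from the density proportional to $e^{-\eta/\mu_k}$ on $(0,\bar\eta]$.
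2. Compute $\hat w^k=\mathcal N(w^k,1/\eta_k)$ and the trial point $\bar w^k=\mathcal N(\hat w^k,\kappa\|F(\hat w^k)\|)$. If $F(\hat w^k)=0$, take $\bar w^k=\hat w^k$.
3. If $\|F(\bar w^k)\|\le\nu\|F(\hat w^k)\|$ and $\|\bar w^k-\hat w^k\|\le\delta/n^2$, accept the trial: set $w^{k+1}=\bar w^k$ and increase $n$ by one. Otherwise set $w^{k+1}=\hat w^k$.

Each iteration consists of at most two pure steps. The trial step serves only the local rate, and $\delta=0$ switches it off.

Put $\rho_k=e^{-\bar\eta/\mu_k}$. Since $\bar\eta/\mu_k\ge2\log(k+3)>2$, we have

$$\rho_k\le(k+3)^{-2},\qquad\mathbb E\eta_k\ge\mu_k/2,\qquad\mathbb E\eta_k^j\le j!\,\mu_k^j. \tag{4.1}$$

### 4.1. The Jacobian at a random Newton point

We need a chain rule of the kind studied in [4, 14]. We include its short proof.

**Lemma 4.1.** *For a $C^1$ curve $w(\eta)$, we have $(F\circ w)'(\eta)=J(w(\eta))w'(\eta)$ almost everywhere.*

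*Proof.* The function $\Psi(\eta)=J(w(\eta))w'(\eta)$ is measurable and locally bounded. Almost every $\eta_0$ is both a Lebesgue point of $\Psi$ and a point of differentiability of $F\circ w$. At such a point, (2.1) gives

$$F(w(\eta))-F(w(\eta_0))=(\eta-\eta_0)\Psi(\eta)+o(|\eta-\eta_0|).$$

Thus $\Psi(\eta)\to(F\circ w)'(\eta_0)$ as $\eta\to\eta_0$ with $\eta\ne\eta_0$. At a Lebesgue point this limit equals $\Psi(\eta_0)$. ∎

Let $\mathbb E_k$ denote expectation conditional on $\eta_0,\dots,\eta_{k-1}$. Let $\Gamma_k$ be the dissipation (2.3) of the step from $w^k$ to $\hat w^k$, and put

$$X_k=\|J^kF^k\|^2,\qquad\hat X_k=\|J(\hat w^k)F(\hat w^k)\|^2.$$

By (2.2), $X_k$ bounds the deviation of the Newton step from a descent-ascent step. The next lemma bounds the corresponding quantity at the new point by the dissipation just produced.

**Lemma 4.2.** *It holds that*

$$\mu_k\mathbb E_k\hat X_k\le C\big(\mathbb E_k\Gamma_k+\mu_k^3X_k+\rho_k\|F^k\|^2\big).$$

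*Proof.* Condition on the past and drop the index $k$. As functions of $\eta$, define

$$G=(I+\eta J)^{-1},\qquad d=-\eta GF,\qquad\Delta=F(w+d)-F,\qquad\hat J=J(w+d).$$

The matrix $G$ commutes with $J$, has norm at most $1$, and satisfies $I-G=\eta GJ$. Differentiation gives $d'=-G^2F$ and $d''=2G^3JF$. Consequently,

$$\|d/\eta+F\|\le\eta\sqrt X,\qquad\|d'-d/\eta\|\le\eta\sqrt X,\qquad\|d''\|\le2\sqrt X. \tag{4.2}$$

Lemma 2.2 also gives $\|\Delta\|^2\le C\eta\Gamma$.

The function $\Omega(\eta)=\langle\Delta,d'\rangle$ is Lipschitz on $[0,\bar\eta]$, with $\Omega(0)=0$ and $|\Omega(\bar\eta)|\le L\bar\eta\|F\|^2$. Integration by parts against the density of $\eta$ yields

$$\mu\,\mathbb E\Omega'=\mathbb E\Omega+\frac{\rho}{1-\rho}\Omega(\bar\eta).$$

By Lemma 4.1, $\Omega'=\langle\hat Jd',d'\rangle+\langle\Delta,d''\rangle$ almost everywhere. By (4.2), $\Omega\le\Gamma+\eta\|\Delta\|\sqrt X$. Therefore

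$$\begin{aligned}\mu\,\mathbb E\langle\hat Jd',d'\rangle&\le\mathbb E\Gamma+\mathbb E\big[(\eta+2\mu)\|\Delta\|\big]\sqrt X+C\rho\|F\|^2\\&\le C\big(\mathbb E\Gamma+\mu^3X+\rho\|F\|^2\big).\end{aligned} \tag{4.3}$$

The last line uses (4.1) and $(\eta+2\mu)\|\Delta\|\sqrt X\le\|\Delta\|^2/\eta+\eta(\eta+2\mu)^2X$.

Next, (4.2) gives $\|F+d'\|\le2\eta\sqrt X$. Applying Lemma 2.2 to $\hat Jd'$, we obtain

$$\hat X=\|\hat J(F+\Delta)\|^2\le C\big(\langle\hat Jd',d'\rangle+\|A^*F_z\|^2+\|\Delta\|^2+\eta^2X\big). \tag{4.4}$$

Finally, the first inequality of (4.2) implies $\eta\|A^*F_z\|^2\le2\Gamma+C\eta^3X$. Since $F$ does not depend on $\eta$, taking expectations gives

$$\mu\|A^*F_z\|^2\le C(\mathbb E\Gamma+\mu^3X).$$

Multiply (4.4) by $\mu$, take expectations, and insert this bound and (4.3). ∎

### 4.2. Global convergence

**Theorem 4.3.** *There are constants $\mu_*>0$ and $C$, depending only on $\ell$ and $\nu$, such that Algorithm 1 with $\mu\le\mu_*$ satisfies*

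$$\mathbb E\|F(w^k)\|^2\le\frac{C(R+\delta)^2}{\mu}\cdot\frac{\log(k+3)}{k+1}\qquad(k\ge0).$$

*Moreover, $w^k$ converges almost surely to a point of $W^*$.*

*Proof.* Constants in this proof depend on $\ell$ and $\nu$, but not on $\mu$. Let $\mathbf 1_i$ indicate acceptance in iteration $i$, and put

$$a_i=\mathbb E\|F^i\|^2,\qquad b_i=\mathbb EX_i,\qquad\bar\Gamma_i=\mathbb E\big[\Gamma_i+\mathbf 1_i\|F^{i+1}\|^2\big].$$

These numbers are finite, since $\|F(\hat w^i)\|\le2\|F^i\|$. Let $r^i$ be the error (2.2) of the random step, so that $\|r^i\|^2\le\eta_i^2X_i$.

*Step 1: the residual is almost decreasing in mean.* Fix $j\le k$. Cut the iterations $j,\dots,k-1$ after each acceptance, and apply Lemma 2.4 to the random steps of each piece. At an acceptance,

$$\|F(\hat w^i)\|^2\ge\nu^{-1}\|F^{i+1}\|^2+(\nu^{-2}-\nu^{-1})\|F^{i+1}\|^2.$$

The first term on the right is the initial term of the next piece. We add the resulting inequalities and take expectations. As $\eta_i$ is independent of $X_i$, this gives

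$$a_k+c\sum_{i=j}^{k-1}\bar\Gamma_i\le\nu^{-1}a_j+C\sum_{i=j}^{k-1}\mu_i^3b_i. \tag{4.5}$$

We have $X_{i+1}\le\hat X_i+L^2\mathbf 1_i\|F^{i+1}\|^2$ and $\mu_{i+1}\le\mu_i$. Lemma 4.2 therefore gives

$$\mu_{i+1}b_{i+1}\le C\big(\bar\Gamma_i+\mu_i^3b_i+\rho_ia_i\big).$$

Sum this inequality, and use (4.5) and $b_j\le L^2a_j$:

$$a_k+\sum_{i=j}^k\mu_ib_i\le Ca_j+C\mu^2\sum_{i=j}^{k-1}\mu_ib_i+C\sum_{i=j}^{k-1}\rho_ia_i.$$

For small $\mu$, the middle term on the right is absorbed into the left side. Since $\sum_i\rho_i\le1$, the discrete Gronwall inequality then yields

$$a_k+\sum_{i=j}^k\mu_ib_i\le Ca_j\qquad(j\le k). \tag{4.6}$$

*Step 2: the accumulated error is small.* Put $S_k=\sum_{j\le k}\mu_ja_j$. Multiply (4.6) by $\mu_j$ and sum over $j\le k$. Since $\sum_{j\le i}\mu_j\ge(i+1)\mu_i$,

$$(k+1)\mu_ka_k+\sum_{i\le k}(i+1)\mu_i^2b_i\le CS_k. \tag{4.7}$$

Let $Y_k=\sum_{i\le k}\eta_i\|r^i\|$. By the Minkowski and Cauchy–Schwarz inequalities, together with (4.1) and (4.7),

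$$(\mathbb EY_k^2)^{1/2}\le C\sum_{i\le k}\mu_i^2\sqrt{b_i}\le C\Big(\sum_{i\ge0}\frac{\mu_i^2}{i+1}\Big)^{1/2}S_k^{1/2}\le C\mu S_k^{1/2}. \tag{4.8}$$

The last step uses the convergence of $\sum_i1/((i+1)\log^2(i+3))$.

*Step 3: the rate.* The accepted trial steps have total length at most $\sum_n\delta/n^2\le2\delta$. Hence $w^{i+1}=w^i-\eta_iF^i+e^i$ with $\sum_{i\le k}\|e^i\|\le Y_k+2\delta$. Taking expectations in Lemma 2.3, and using (4.1) and (4.8), we find

$$S_k\le C(R+\delta)^2+C\mu^2S_k.$$

For small $\mu$ it follows that $S_k\le C(R+\delta)^2$. The rate now follows from (4.7).

*Step 4: convergence of the iterates.* The bounds on $S_k$ and $\mathbb EY_k^2$ are uniform in $k$. Thus, almost surely,

$$\sum_i\|e^i\|<\infty,\qquad\sum_i\mu_i\|F^i\|^2<\infty.$$

On this event the iterates are bounded, by Lemma 2.3. Since $\sum_i\mu_i=\infty$, a subsequence converges to some $w^\infty\in W^*$. Starting Lemma 2.3 at an index $j$ gives

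$$\sup_{k\ge j}\|w^k-w^\infty\|\le(L+1)\Big(\|w^j-w^\infty\|+\sum_{i\ge j}\|e^i\|\Big).$$

Let $j\to\infty$ along the subsequence. ∎

### 4.3. Local convergence

The local theory of [5, Section 4.2] assumes an error bound, and derives local $C^2$ smoothness of $F$ from partial smoothness and strict complementarity. These two properties also suffice here.

**Theorem 4.4.** *Let $\delta>0$, and consider a run of Algorithm 1 that converges to $w^\infty\in W^*$. Suppose that, near $w^\infty$, the mapping $F$ is $C^2$ and $\operatorname{dist}(w,W^*)=O(\|F(w)\|)$. Then all sufficiently late trials are accepted, and $\|F^{k+1}\|=O(\|F^k\|^2)$.*

*Proof.* We first recall a standard estimate; cf. [19]. Let $w\notin W^*$ be near $w^\infty$, let $\tilde w$ be a nearest point of $W^*$, and put $\tau=\kappa\|F(w)\|$. Then

$$F(w)=J(w)(w-\tilde w)+O(\|F(w)\|^2).$$

Since $\|(J+\tau I)^{-1}\|\le1/\tau$ and $\|(J+\tau I)^{-1}J\|\le2$, the step $d=\mathcal N(w,\tau)-w$ satisfies

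$$\|d\|=O(\|F(w)\|),\qquad F(w+d)=-\tau d+O(\|d\|^2)=O(\|F(w)\|^2). \tag{4.9}$$

We have $\hat w^k\to w^\infty$ and $\|F(\hat w^k)\|\le2\|F^k\|$. By (4.9), the residual test holds for all large $k$, and the trial lengths tend to zero. Infinitely many trials are therefore accepted, since otherwise the threshold $\delta/n^2$ would eventually be constant.

Suppose a late trial $k$ is accepted with counter $n$. The Newton equation gives

$$\|F(\hat w^k)\|=O(\|\bar w^k-\hat w^k\|)=O(n^{-2}).$$

By (4.9), the next trial has length $O(\|F(\hat w^k)\|^2)=o(n^{-2})$, so it is also accepted. Induction and (4.9) complete the proof. ∎

## 5. Conclusions

On AL saddle point systems, deterministic pure semismooth Newton methods have worst-case complexity $\Theta(\varepsilon^{-3})$. ALPDSN approaches this exponent as $\beta$ decreases to $1/3$, and loses every uniform guarantee below that value. Random shifts reduce the complexity to $O(\varepsilon^{-2}\log(1/\varepsilon))$ while keeping every step a Newton step and preserving fast local convergence.

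Our analysis assumes exact linear solves, and Algorithm 1 needs an upper bound on $\ell$. The hard instances have rapidly varying Hessians, so deterministic methods may do better on subclasses such as linear or semidefinite programs. We have not settled the endpoint $\beta=1/3$, nor whether the exponent $2$ is optimal for randomized pure methods.

## References

[1] A. Alphonse, P. Dvurechensky, I. P. A. Papadopoulos, and C. Sirotenko, *LeAP-SSN: A semismooth Newton method with global convergence rates*, arXiv:2508.16468.

[2] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010).

[3] E. M. Chayti and M. Fakhouri, *RanSOM: Second-order momentum with randomized scaling for constrained and unconstrained optimization*, arXiv:2602.06824.

[4] D. Davis and D. Drusvyatskiy, *Conservative and semismooth derivatives are equivalent for semialgebraic maps*, arXiv:2102.08484.

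[5] Z. Deng, K. Deng, J. Hu, and Z. Wen, *An augmented Lagrangian primal-dual semismooth Newton method for multi-block composite optimization*, arXiv:2312.01273, version of December 2023.

[6] Z. Deng, J. Hu, K. Deng, and Z. Wen, *An efficient primal dual semismooth Newton method for semidefinite programming*, arXiv:2504.14333.

[7] Z. Deng, T. Wei, J. Ma, and Z. Wen, *SSNCVX: A primal-dual semismooth Newton method for convex composite optimization problem*, arXiv:2509.11995.

[8] N. K. Dhingra, S. Z. Khong, and M. R. Jovanović, *The proximal augmented Lagrangian method for nonsmooth composite optimization*, arXiv:1610.04514.

[9] N. Golowich, S. Pattathil, C. Daskalakis, and A. Ozdaglar, *Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems*, arXiv:2002.00057.

[10] R. Jiang and T. Yoon, *Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems*, arXiv:2609.30212.

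[11] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis, *Deterministic nonsmooth nonconvex optimization*, COLT, 2023.

[12] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016).

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] A. Ruszczyński, *Convergence of a stochastic subgradient method with averaging for nonsmooth nonconvex constrained optimization*, Optim. Lett., 14 (2020).

[15] M. V. Solodov and B. F. Svaiter, *A globally convergent inexact Newton method for systems of monotone equations*, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1998.

[16] X. Xiao, Y. Li, Z. Wen, and L. Zhang, *A regularized semi-smooth Newton method with projection steps for composite convex programs*, J. Sci. Comput., 76 (2018), pp. 364–389.

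[17] T. Yoon and E. K. Ryu, *Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm*, ICML, 2021.

[18] Q. Zhang and A. Cutkosky, *Random scaling and momentum for non-smooth non-convex optimization*, arXiv:2405.09742.

[19] G. Zhou and K.-C. Toh, *Superlinear convergence of a Newton-type algorithm for monotone equations*, J. Optim. Theory Appl., 125 (2005), pp. 205–221.

[20] Z. Zhu, F. Chen, J. Zhang, and Z. Wen, *A unified primal-dual algorithm framework for inequality constrained problems*, arXiv:2208.14196.
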